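# Sharp Overlap Thresholds for Identifying High-Order Markov Switching Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Switching Models (MSMs) describe time series whose causal structure changes with a hidden regime. With one lag, they are identifiable once the regimes differ on a set of histories of positive measure. With $M\ge2$ lags, existing results for general switching laws require the regimes to differ almost everywhere. We determine how far this requirement can be relaxed. A family of MSMs is identifiable, for every length and every switching law, if its regimes coincide on at most a fraction $1/M$ of the histories in a cube. It also suffices that each single regime coincides with others on at most a fraction $(M-1)^{M-1}/M^M$. Both constants are optimal: beyond them we construct Gaussian models, with smooth or ReLU means, that have different switching laws and the same observed distribution. We also characterise the thresholds for each sequence length and each Markov order of the switching. The regime-dependent causal graphs, in contrast, remain identifiable under the one-lag condition for every $M$.

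## 1 Introduction

The causal relations in a time series often change over time. Regime-dependent causal discovery (Saggioro et al., 2020) models this with a hidden regime that selects a mechanism at each step, and Markov Switching Models (MSMs; Hamilton, 1989) are the corresponding generative models. For hidden Markov models and related dynamic mixtures, identifiability is usually derived from rank conditions (Allman et al., 2009; Kasahara and Shimotsu, 2009). A recent line of work instead treats an MSM as a finite mixture over regime paths. This leaves the switching law unrestricted and places the assumptions on the densities.

The central assumption concerns the histories at which two regimes have the same transition. With one lag, Balsells-Rodas et al. (2024a) only need a set of positive measure on which all regimes differ. With $M\ge2$ lags, Balsells-Rodas et al. (2024b) need this set to have full measure (their assumptions (b4) and (d3)), which they obtain from analyticity. They argue that this strengthening is needed and support the claim with an experiment. Later multi-lag results keep it (Balsells-Rodas et al., 2026; Hulsman et al., 2026). It excludes, for example, regimes that differ only above an activation level or that saturate at a common value.

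In this work we prove that some strengthening is necessary, that full measure is not, and we locate the boundary (Section 3.1). The table gives the critical amount of overlap for $M\ge2$. Here $n$ is the number of observed transitions when the switching law is unrestricted, and one plus its order when it is a Markov chain. The constants $\tau$ and $\lambda$ are defined in Section 2.

| Quantity bounded | Threshold for given $n$ | Threshold for all $n$ |
|---|---|---|
| Fraction of histories where some two regimes coincide | $\tau(M,n)$ | $1/M$ |
| Fraction where a given regime coincides with another | $\lambda(M,n)$ | $(M-1)^{M-1}/M^M$ |
| Fraction where a given pair coincides, with $K$ regimes | $\Theta\big(1/(K\min\{M,n\})\big)$ | $\Theta(1/(KM))$ |
| Probability that the process is at a coincidence | $1/n$ | $0$ |

What fails above the thresholds is recovery of the switching law. The causal graphs need much less, and for generic regime probabilities the first two conditions need only be imposed on the true model (Section 3.2). Section 4 gives a small extremal example and revisits the experiment mentioned above.

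Our approach reduces identifiability to two covering problems for sliding windows, both of which have been studied. The constant $1/M$ is the asymptotic density of minimum decycling sets in de Bruijn graphs (Mykkeltveit, 1972), and it governs long tight paths in directed hypergraphs (Devine and Milans, 2026). The second constant is Shearer's (1985) threshold in the Lovász local lemma for windows on a line (Liggett et al., 1997; Mathieu and Temmel, 2012). Our contribution is to show that these problems govern identifiability, in both directions. The appendix includes proofs of the combinatorial facts that we use.

## 2 Background

**Markov Switching Models.** Let $\mathcal X=\mathbb R^d$. For a sequence $\mathbf x_{1:T}$, call $\mathbf y_j=\mathbf x_{j:j+M-1}\in\mathcal X^M$ its $j$-th *history*. Let $\Pi$ be a family of densities on $\mathcal X^M$, and $\mathcal P$ a family of jointly measurable transition densities, both taken up to equality almost everywhere. We label regimes by their densities. An MSM of order $M$ consists of finite sets $A\subset\Pi$, $B\subset\mathcal P$ and a strictly positive *switching law* $c$ on $A\times B^{T-M}$. Its density is

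$$
p_c(\mathbf x_{1:T})=\sum_{a,\,b_{1:T-M}}c(a,b_{1:T-M})\,p_a(\mathbf x_{1:M})\prod_{j=1}^{T-M}p_{b_j}(\mathbf x_{M+j}\mid\mathbf y_j).\tag{1}
$$

For $T\ge M+n$, let $Q$ be the conditional law of $b_n$ given $b_{1:n-1}$. The MSM has *span $n$* if, for each $j>n$, the law of $b_j$ given all earlier regimes is $Q(\cdot\mid b_{j-n+1:j-1})$. When $T=M+n$, this is no restriction. For larger $T$ it covers time-homogeneous Markov chains of order $n-1$, so the usual first-order chain has span $2$. A law of span $n$ is determined by its marginal on $(a,b_{1:n})$.

**Unavoidable Sets.** Fix any absolutely continuous probability measure $\nu$ on $\mathcal X$, such as the uniform law on a cube, and write $|C|=\nu^{\otimes M}(C)$. A measurable set $C\subset\mathcal X^M$ is *$n$-unavoidable* if almost every sequence has $\mathbf y_j\in C$ for some $j\le n$. Define

$$
\tau(M,n)=\inf\{|C|: C\text{ is }n\text{-unavoidable}\}.
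$$

Here "almost every" refers to Lebesgue measure. Using $\nu$ gives the same infimum, since histories with an entry where the density of $\nu$ vanishes can be added to $C$ at no cost. Atomless standard probability spaces are isomorphic, so $\tau$ depends on neither $\nu$ nor $d$.

**Shearer's Polynomials.** Set $q_j(p)=1$ for $j\le0$, and

$$
q_j(p)=q_{j-1}(p)-p\,q_{j-M}(p)\qquad(j\ge1).
$$

Let $\lambda(M,n)$ be the least positive zero of $q_n$.

## 3 Identifiability Analysis

We first give the thresholds for identifying the whole model, and then turn to its causal structure. Throughout we assume the following.

- **(A1)** No non-trivial finite linear combination of members of $\Pi$ vanishes on a set of positive measure.
- **(A2)** For each history $\mathbf y$, the same holds for the distinct densities among $\{p_b(\cdot\mid\mathbf y):b\in\mathcal P\}$.

These are the first-order conditions (a3) and (a5) in Balsells-Rodas et al. (2024b). We need neither continuity nor their strengthened condition (b5). Non-degenerate Gaussian families with arbitrary measurable moments satisfy both. Indeed, distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), and their linear combinations are analytic.

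### 3.1 High-Order MSMs with Overlapping Regimes

**Definition 3.1.** The family $(\Pi,\mathcal P)$ is *$n$-identifiable* if, for every $T\ge M+n$, two MSMs of span $n$ with the same law of $\mathbf x_{1:T}$ have the same $A$, $B$ and $c$.

This is identifiability up to permutations, written with regimes labelled by their densities. For a finite $B\subset\mathcal P$, define the *coincidence sets*

$$
C_{bb'}=\{\mathbf y:p_b(\cdot\mid\mathbf y)=p_{b'}(\cdot\mid\mathbf y)\},\qquad
C_b=\bigcup_{b'\in B\setminus\{b\}}C_{bb'},\qquad
C_B=\bigcup_{b\in B}C_b .
$$

The *total overlap* of $B$ is $|C_B|$, and its *per-regime overlap* is $\max_b|C_b|$. The existing multi-lag theory assumes that both are zero.

**Theorem 3.2.** *Let $M\ge2$.*

1. *Let $n\ge1$. Suppose every finite subset of $\mathcal P$ has total overlap below $\tau(M,n)$ or per-regime overlap below $\lambda(M,n)$. Then $(\Pi,\mathcal P)$ is $n$-identifiable.*
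2. *Let $n\ge2$. For every $d$, $\nu$ and $\varepsilon>0$, $n$-identifiability fails for a set of $4$ Gaussian transitions with total overlap below $\tau(M,n)+\varepsilon$. It also fails for a set of $2n$ Gaussian transitions with per-regime overlap below $\lambda(M,n)+\varepsilon$. The covariances are the identity, and the means are bounded and can be taken to be $C^\infty$ or ReLU networks. In each case, a continuum of stationary Markov chains of order $n-1$ give the same observed law at every length.*
3. *Let $n\ge2$, and let $C$ be a measurable set of histories whose complement has positive measure. All families whose regimes coincide only inside $C$ are $n$-identifiable if and only if $C$ is not $n$-unavoidable.*

*Proof sketch:* The full proof is in Appendices A and B. It has four steps.

1. We describe all linear relations among the path densities in (1). The weight of a path is determined if, on a set of sequences of positive measure, each regime of the path differs from all others at the moment it acts.
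2. Below either threshold, every path of length $n$ has such sequences.
3. Above the thresholds, we arrange coincidence sets that no sequence avoids for $n$ consecutive steps.
4. We perturb independent switching by a correlation that can only be seen through $n$ consecutive steps outside those sets.

For $M=1$, only sets of full measure are unavoidable, which explains why positive measure suffices with one lag. The per-regime condition is of a different kind: it allows total overlap $1$, so there need not be any history at which all regimes differ. The thresholds have the following values (Appendix B.1–B.2).

**Proposition 3.3.** *For $M\ge2$ and $n\ge1$ we have $\tau(M,n)>1/M$ and*

$$
\frac{\lceil M/n\rceil}{M}\le\tau(M,n)\le\frac1M+\frac1n-\frac1{Mn}.
$$

*The upper bound is an equality if $n$ divides $M-1$ or if $M=2$. Moreover, $\lambda(M,n)=1/n$ for $n\le M$, and $\lambda(M,n)$ decreases strictly to $(M-1)^{M-1}/M^M$ as $n\to\infty$.*

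Taking $n=T-M$ gives the optimal replacement for the zero-measure assumption.

**Corollary 3.4.** *Let $M\ge2$. Suppose every finite subset of $\mathcal P$ has total overlap at most $1/M$ or per-regime overlap at most $(M-1)^{M-1}/M^M$. Then the MSMs are identifiable for every $T>M$ and every switching law. Neither constant can be increased, even for Gaussian transitions with smooth or ReLU means.*

First-order Markov switching tolerates much more. Its per-regime threshold is $1/2$ for every $M\ge2$. Its total threshold is $3/4$ for $M=2$ and $(M+1)/(2M)$ for odd $M$. By Lemma B.1, $1-\tau(M,2)$ is the constant of Trotter and Winkler (1998), in the variational form used by Majer and Novaga (2026). The latter authors' bounds give $17/28\le\tau(4,2)\le149/240$, so the upper bound in Proposition 3.3 is not always attained.

**Other measures of overlap.** One may instead bound each $|C_{bb'}|$, or measure coincidences under the law of the process itself. Appendix C proves the following.

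**Proposition 3.5.** *Let $M,n,K\ge2$ and $\varepsilon>0$.*

1. *Among MSMs with at most $K$ regimes, $n$-identifiability holds if $|C_{bb'}|<\lambda(M,n)/(2K)$ for all $b\ne b'$. It can fail, for smooth Gaussian transitions, when all $|C_{bb'}|<\tau(M,n)/\lfloor K/2\rfloor+\varepsilon$.*
2. *Let two MSMs of span $n$, with transition sets $B$ and $\tilde B$, have the same observed law $P$. They are equal if $P(\mathbf y_j\in C_{B\cup\tilde B})<1/n$ for all $j$. For every $T\ge M+n$, this is false with $1/n+\varepsilon$ in place of $1/n$.*

By Proposition 3.3, both bounds in part 1 have order $1/(K\min\{M,n\})$. The zero-measure assumption is therefore optimal in two specific senses. No positive pairwise bound works for all numbers of regimes, and no positive bound on the time spent at coincidences works for all lengths.

### 3.2 Regime-dependent Causal Discovery

Consider Gaussian transitions with constant diagonal covariance. The graph of a regime has an edge from $x^{(i)}_{t-\ell}$ to $x^{(k)}_t$ when the $k$-th coordinate of its mean depends on $x^{(i)}_{t-\ell}$. Hence $B$ determines the regime-dependent graphs up to permutation. Balsells-Rodas et al. (2024b, Corollary 3.4) identify these graphs for analytic means.

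Call a probability vector in $\mathbb R^K$ *generic* if it is not a linear combination of fewer than $K$ vectors from $\{0,1\}^K$. Almost every point of the simplex is generic.

**Theorem 3.6.** *Let $M\ge1$, and let two MSMs with transition sets $B$ and $\tilde B$ have the same law of $\mathbf x_{1:M+1}$. Then $B=\tilde B$ under either of the following conditions:*

1. *$B\cup\tilde B$ has per-regime overlap below $1$;*
2. *$B$ has per-regime overlap below $1$, the law of $b_1$ in the first model is generic, and $\tilde B$ has no more elements than $B$.*

The proof is in Appendix D. By part 1, the graphs need no strengthening of the one-lag condition. Part 2 uses unequal weights to prevent exchanges of labels, as is done for mixtures of regressions (Aragam and Yang, 2023).

Combining part 2 with Theorem 3.2 removes the overlap assumption on competing models. Suppose a Gaussian MSM of span $n$ has generic regime probabilities and its own overlap is below one of the thresholds. Then it is identified among *all* Gaussian MSMs of span $n$ with no more regimes. The thresholds remain sharp, because our counterexamples allow any positive regime probabilities.

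Above the thresholds, the graphs can be identifiable while the law of their succession is not. In the examples of Theorem 3.2, the probability that $n$ consecutive graphs are all non-empty differs between observationally equivalent models.

## 4 Examples

**An extremal model with two ReLU units.** Take $d=1$, $M=2$, unit variances, and means

$$
m_1=1,\qquad m_2=1+\tfrac12(x_{t-1})_+,\qquad m_3=-1,\qquad m_4=-1-\tfrac12(-x_{t-2})_+ .
$$

Start the regimes uniformly and switch with the matrix

$$
Q_\eta=\tfrac14(\mathbf 1\mathbf 1^\top+\eta\,uv^\top),\qquad u=(-1,1,0,0)^\top,\quad v=(0,0,-1,1)^\top,\quad|\eta|<1.
$$

All four regimes differ on the quadrant $x_{t-2}<0<x_{t-1}$, so the one-lag condition holds. However, regimes 1 and 2 differ at time $t$ only if $x_{t-1}>0$, and regimes 3 and 4 differ at time $t+1$ only if $x_{t-1}<0$. The computation in Lemma B.3 shows that the observed law does not depend on $\eta$. Thus the probability of switching from regime 2 to regime 4 can be anything in $(0,1/2)$. For symmetric $\nu$, the overlaps are exactly $3/4=\tau(2,2)$ and $1/2=\lambda(2,2)$.

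**The conditions on graphs are needed.** Choose independently and uniformly between the means $x_{t-1}$ and $x_{t-2}$, with unit variance. Choosing between their maximum and their minimum gives the same process with different graphs. The first model has overlap zero, and the union has per-regime overlap $1$. So neither the strict inequality in Theorem 3.6(1) nor genericity in Theorem 3.6(2) can be dropped.

**Coincidence on a shell.** In the "Non-zero" experiment of Balsells-Rodas et al. (2024b, Figure 1c), distinct analytic networks are replaced by one shared function on the shell $3\le\|\mathbf y\|\le5$. The shared function is identified, since it is the conditional mean there. With $\nu$ uniform on a small cube around the origin, the overlap is zero. This family is therefore identifiable for every $M$ and $T$. The larger error reported for $M>1$ is not a failure of identifiability within it.

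## 5 Conclusions

The zero-measure assumption for high-order MSMs can be relaxed to total overlap $1/M$, or per-regime overlap $(M-1)^{M-1}/M^M$, and no further. The obstruction is that consecutive histories share observations, so they may never all be informative together. We determine the pairwise threshold only up to a constant factor. Our first-order counterexamples have singular transition matrices, so they do not limit what can be proved under additional rank conditions.

## References

- E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 2009.
- B. Aragam and R. Yang. Uniform consistency in nonparametric mixture models. *Annals of Statistics* 51, 2023.
- C. Balsells-Rodas, Y. Wang and Y. Li. On the identifiability of switching dynamical systems. *ICML*, 2024a.
- C. Balsells-Rodas, Y. Wang, P. A. M. Mediano and Y. Li. Identifying nonstationary causal structures with high-order Markov switching models. arXiv:2406.17698, 2024b.
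- C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang and Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.
- R. C. Devine and K. G. Milans. Tight paths in fully directed hypergraphs. arXiv:2601.00144, 2026.
- R. Groot Koerkamp and G. E. Pibiri. The mod-minimizer: a simple and efficient sampling algorithm for long k-mers. *WABI*, 2024.
- J. D. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica* 57, 1989.
- R. Hulsman, C. Balsells-Rodas and S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.
- H. Kasahara and K. Shimotsu. Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77, 2009.
- B. Kille et al. A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics* 41, 2025.
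- T. M. Liggett, R. H. Schonmann and A. M. Stacey. Domination by product measures. *Annals of Probability* 25, 1997.
- P. Majer and M. Novaga. On the independence number of de Bruijn graphs. arXiv:2604.14671, 2026.
- P. Mathieu and C. Temmel. K-independent percolation on trees. *Stochastic Processes and their Applications* 122, 2012. Extended version: arXiv:1103.1291.
- J. Mykkeltveit. A proof of Golomb's conjecture for the de Bruijn graph. *Journal of Combinatorial Theory B* 13, 1972.
- E. Saggioro, J. de Wiljes, M. Kretschmer and J. Runge. Reconstructing regime-dependent causal relationships from observational time series. *Chaos* 30, 2020.
- J. B. Shearer. On a problem of Spencer. *Combinatorica* 5, 1985.
- W. T. Trotter and P. Winkler. Ramsey theory and sequences of random variables. *Combinatorics, Probability and Computing* 7, 1998.
- S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics* 39, 1968.

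## A Linear relations among path densities

Fix finite sets $A\subset\Pi$ and $B\subset\mathcal P$. Each history $\mathbf y$ partitions $B$ into blocks of regimes with equal transitions at $\mathbf y$. Write $[b]_{\mathbf y}$ for the block of $b$. For a real array $\gamma$ on $A\times B^n$, define $p_\gamma$ on $\mathcal X^{M+n}$ by (1).

**Lemma A.1.** *We have $p_\gamma=0$ almost everywhere if and only if, for almost every sequence,*

$$
\sum_{b'\in[b_1]_{\mathbf y_1}\times\dots\times[b_n]_{\mathbf y_n}}\gamma(a,b')=0\qquad\text{for all }a,\ b_{1:n}.\tag{2}
$$

*Proof.* If (2) holds, group equal terms in (1). For the converse, note that $B$ has finitely many partitions. It therefore suffices to prove the following claim. Suppose $p_\gamma$ vanishes on a set $E$ of positive measure, on which the partitions induced by $\mathbf y_1,\dots,\mathbf y_n$ are constant. Then (2) holds for those partitions.

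We use induction on $n$. The case $n=0$ is (A1). For $n\ge1$, let $E'$ consist of the points $\mathbf x'\in\mathcal X^{M+n-1}$ whose section in $E$ has positive measure. By Fubini's theorem, $E'$ has positive measure. For each block $D$ of the last partition, put

$$
\gamma^D(a,b_{1:n-1})=\sum_{b\in D}\gamma(a,b_{1:n-1},b).
$$

A point $\mathbf x'\in E'$ determines $\mathbf y_1,\dots,\mathbf y_n$. Writing $p_D$ for the common transition of the block $D$, we have

$$
p_\gamma(\mathbf x',\cdot)=\sum_Dp_{\gamma^D}(\mathbf x')\,p_D(\cdot\mid\mathbf y_n)
$$

almost everywhere. This function vanishes on a set of positive measure, so (A2) gives $p_{\gamma^D}(\mathbf x')=0$ for every $D$. Now apply the induction hypothesis to each $\gamma^D$ on $E'$. ∎

**Corollary A.2.** *Let two MSMs have the same law of $\mathbf x_{1:M+n}$, and compute coincidence sets in the union of their transition sets. Suppose that, for every path $b_{1:n}$ in this union, the set*

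$$
\{\mathbf x:\mathbf y_j\notin C_{b_j}\text{ for all }j\le n\}
$$

*has positive measure. Then the models have the same $A$, the same $B$ and the same law of $(a,b_{1:n})$. If both have span $n$, they are equal.*

*Proof.* Extend the two laws of $(a,b_{1:n})$ by zero to the unions of the regime sets, and let $\gamma$ be their difference. Then $p_\gamma=0$ almost everywhere. On the displayed set, the sum (2) for $b_{1:n}$ has one term, so $\gamma(a,b_{1:n})=0$. Since switching laws are strictly positive, the regime sets agree as well. ∎

## B Proof of Theorem 3.2 and Proposition 3.3

Sections B.1 and B.2 treat the two covering problems and prove Proposition 3.3. Section B.3 turns a covering into equivalent MSMs, and Section B.4 completes the proof of the theorem. Throughout, $M\ge2$.

### B.1 Covering with one set

For a measurable $h:\mathcal X^{M-1}\to\{0,\dots,n-1\}$, put

$$
C(h)=\{\mathbf z\in\mathcal X^M:h(\mathbf z_{2:M})\le h(\mathbf z_{1:M-1})\}.
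$$

This set is $n$-unavoidable, because $h$ cannot increase $n$ times in a row.

**Lemma B.1.** *We have $\tau(M,n)=\inf_h|C(h)|$. For every $\varepsilon>0$ there is a finite union $Y$ of bounded open boxes such that $|Y^c|<\tau(M,n)+\varepsilon$ and no sequence has $n$ consecutive histories in $Y$.*

*Proof.* In this proof, null sets refer to powers of $\nu$. Let $C$ be $n$-unavoidable. Define $g_0=1$ and

$$
g_{k+1}(\mathbf z_{2:M})=\int\mathbf 1[\mathbf z\notin C]\,g_k(\mathbf z_{1:M-1})\,\nu(d\mathbf z_1).
$$

The integral of $g_n$ is the probability that $n$ consecutive histories avoid $C$, so $g_n=0$ almost everywhere. Let $h$ be the largest $k\le n-1$ with $g_k>0$. By Fubini's theorem, for almost every $\mathbf z\notin C$, positivity of $g_k(\mathbf z_{1:M-1})$ implies positivity of $g_{k+1}(\mathbf z_{2:M})$. Hence $h(\mathbf z_{2:M})>h(\mathbf z_{1:M-1})$ for almost every $\mathbf z\notin C$, and $|C(h)|\le|C|$.

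Now choose $h$ with $|C(h)|<\tau(M,n)+\varepsilon/2$. Approximate it by a step function $h'$ with values in $\{0,\dots,n-1\}$, defined on finitely many disjoint bounded open boxes. We can arrange that $h'$ is defined and equal to $h$ outside a set of measure below $\varepsilon/4$. Let $Y$ be the set where $h'(\mathbf z_{1:M-1})$ and $h'(\mathbf z_{2:M})$ are both defined and the first is smaller. ∎

We now prove the statements about $\tau$ in Proposition 3.3. Counting on cycles, and tracking the position of an extreme entry modulo $n$, are known devices (Groot Koerkamp and Pibiri, 2024; Kille et al., 2025; Devine and Milans, 2026; Majer and Novaga, 2026). The strict inequality is the measure version of the endpoint case of Devine and Milans's density threshold.

*Upper bound.* Since $\nu$ is atomless, there are functions $U$ and $\phi$ on $\mathcal X$ that are independent and uniform on $[0,1]$ and $\mathbb Z_n$ respectively. For $\mathbf w\in\mathcal X^{M-1}$, let $i$ maximise $U(\mathbf w_i)$, and set $h(\mathbf w)=(\phi(\mathbf w_i)-i)\bmod n$.

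Draw $\mathbf z\sim\nu^{\otimes M}$ and condition on its $U$-values. If their maximum is at an interior position, the prefix and suffix of $\mathbf z$ select the same entry. Then $h$ increases by one modulo $n$, and $\mathbf z\in C(h)$ with probability $1/n$. Otherwise they select different entries, and the two values of $h$ are independent and uniform. Thus

$$
|C(h)|=\frac{M-2}{M}\cdot\frac1n+\frac2M\cdot\frac{n+1}{2n}=\frac{M+n-1}{Mn}.
$$

*Lower bound.* Let $C$ be $n$-unavoidable, and let $\rho\mathbf z=(\mathbf z_2,\dots,\mathbf z_M,\mathbf z_1)$. Put

$$
G=\{\mathbf z:\mathbf z,\rho\mathbf z,\dots,\rho^{n-1}\mathbf z\notin C\},
$$

and suppose $|G|>0$. Draw $\mathbf y_1$ from $\nu^{\otimes M}$ conditioned on $G$. Successively draw $\mathbf x_{j+M}$ from the conditional law of $\mathbf x_j$ given $\mathbf x_{j+1:j+M-1}$. Then $\mathbf y_{j+1}$ has the law of $\rho\mathbf y_j$, so $\mathbf y_j$ has the law $\nu^{\otimes M}$ conditioned on $\rho^{j-1}G$. In particular, $\mathbf y_1,\dots,\mathbf y_n$ avoid $C$ almost surely. Each conditional law has a density, so the whole sequence has a density. This contradicts unavoidability.

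Hence $G$ and its rotations are null. For almost every $\mathbf z$, any $n$ cyclically consecutive rotations include one in $C$. So at least $\lceil M/n\rceil$ of the $M$ rotations lie in $C$. Taking expectations gives $M|C|\ge\lceil M/n\rceil$.

*Cases of equality.* The two bounds agree when $n$ divides $M-1$. For $M=2$, use Lemma B.1 and

$$
|C(h)|=\frac12+\frac12\sum_k\nu(h=k)^2\ge\frac12+\frac1{2n}.
$$

*Strict inequality.* Draw $N$ independent points from $\nu$. Almost surely, every list of $M+n-1$ distinct sample points has a history in $C$. Colour each increasing $M$-tuple of indices according to whether its points form a history in $C$. By Ramsey's theorem, for some $N=N(M,n)$ there is always a monochromatic set of $(M-1)(M+n)$ indices. Listing it in increasing order shows that all its increasing tuples lie in $C$.

Cut this set into consecutive blocks of $M-1$ indices. List the blocks in reverse order, keeping each block increasing. Any $M$ consecutive entries meet exactly two blocks, so they form a non-trivial rotation of an increasing tuple. One of these rotations lies in $C$.

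Thus, almost surely, one of the $\binom NM$ increasing tuples has two rotations in $C$. Since almost every tuple has at least one, $M|C|\ge1+\binom NM^{-1}$. ∎

### B.2 Covering with a different set at each step

Let $\lambda_n$ be the least $p>0$ at which one of $q_1,\dots,q_n$ vanishes. It exists because $q_1=1-p$. At $p=\lambda_n$ all these polynomials are non-negative. If the first one to vanish were $q_j$ with $j<n$, then $q_{j+1}=-p\,q_{j+1-M}<0$, a contradiction. So $\lambda_n=\lambda(M,n)$, the polynomials $q_1,\dots,q_{n-1}$ are positive there, and $\lambda_n$ is strictly decreasing. For $n\le M$ we have $q_n=1-np$.

For $p\le\lambda_n$ and $j\le n$, put $\beta_j=q_j/q_{j-1}\in[0,1]$. Then $\beta_j=1$ for $j\le0$, and

$$
\beta_j=1-\frac{p}{\beta_{j-1}\cdots\beta_{j-M+1}}\qquad(j\ge1).\tag{3}
$$

If $p\le(M-1)^{M-1}/M^M$, induction in (3) gives $\beta_j\ge1-1/M$ for all $j$, so $p<\lambda_n$ for all $n$. Conversely, suppose $0<p<\lambda_n$ for all $n$. By (3) the $\beta_j$ are non-increasing, and the denominators exceed $p$. Their limit $\beta>0$ satisfies

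$$
p=\beta^{M-1}(1-\beta)\le(M-1)^{M-1}/M^M.
$$

This completes the proof of Proposition 3.3. The next lemma is Shearer's bound together with the construction of Mathieu and Temmel (2012).

**Lemma B.2.** *If $|D_1|,\dots,|D_n|<\lambda(M,n)$, then a set of sequences of positive measure has $\mathbf y_j\notin D_j$ for all $j\le n$. Conversely, there are closed sets $D_1,\dots,D_n$ with $|D_j|=\lambda(M,n)$ such that every sequence has $\mathbf y_j\in D_j$ for some $j\le n$.*

*Proof.* Let $p=\max_j|D_j|$ and draw the observations independently from $\nu$. Let $u_j$ be the probability that $\mathbf y_i\notin D_i$ for all $i\le j$, with $u_j=1$ for $j\le0$. Since $\mathbf y_j$ is independent of $\mathbf y_1,\dots,\mathbf y_{j-M}$, we have $u_j\ge u_{j-1}-p\,u_{j-M}$. Induction using (3) gives $u_j/u_{j-1}\ge\beta_j>0$.

For the converse, take $p=\lambda_n$, so that $\beta_n=0$. Let $U(\mathbf x)$ be the distribution function of the first coordinate under $\nu$, evaluated at $x^{(1)}$. It is continuous, and uniform under $\nu$. Set

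$$
D_j=\{\mathbf z:U(\mathbf z_M)\ge\beta_j,\ \ U(\mathbf z_{M-i})\le\beta_{j-i}\text{ for }1\le i<M\}.
$$

By (3), $|D_j|=p$. In any sequence there is a first $j\in\{1,\dots,n\}$ with $U(\mathbf x_{j+M-1})\ge\beta_j$, and for this index $\mathbf y_j\in D_j$. ∎

### B.3 From coverings to equivalent models

Let $f_1,\dots,f_J:\mathcal X^M\to[0,1]$ be measurable, with each $Y_i=\{f_i>0\}$ of positive measure. Fix a measurable $\mathbf m_0:\mathcal X^M\to\mathcal X$ and $\delta>0$, and let $\mathbf e$ be the first coordinate vector. Define $2J$ Gaussian regimes with covariance $\delta^2I$ and means

$$
\mathbf m_{(i,-)}=\mathbf m_0+2i\delta\,\mathbf e,\qquad
\mathbf m_{(i,+)}=\mathbf m_0+(2i+f_i)\delta\,\mathbf e.\tag{4}
$$

The only coincidences are between $(i,+)$ and $(i,-)$, and they occur exactly outside $Y_i$.

**Lemma B.3.** *Let $n\ge2$, and let $w\in\{1,\dots,J\}^n$ be a word whose last letter occurs only once. Suppose almost every sequence has $\mathbf y_j\notin Y_{w_j}$ for some $j\le n$. Let $\pi$ be any positive law on the regimes (4). Then there is a continuum of positive stationary Markov chains of order $n-1$, with marginal $\pi$, that give the same observed law at every length. The initial density can be any fixed mixture, drawn independently of the chain.*

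*Proof.* Define $\chi_i(i,\pm)=\pm1/\pi(i,\pm)$, and let $\chi_i=0$ on the other regimes. Each $\chi_i$ has mean zero under $\pi$. For $N=T-M$ and $|\eta|<(\min\pi)^n$, put

$$
H_k(b)=\prod_{j=1}^n\chi_{w_j}(b_{k+j}),\qquad
c_\eta(b_{1:N})=\prod_{j=1}^N\pi(b_j)\prod_{k=0}^{N-n}\big(1+\eta H_k(b)\big).\tag{5}
$$

This is the chain started from $\pi^{\otimes(n-1)}$ with the positive transition probabilities $\pi(b_n)(1+\eta H_0(b))$. Summing $\pi^{\otimes n}(1+\eta H_0)$ over either $b_1$ or $b_n$ gives $\pi^{\otimes(n-1)}$. So the transitions are normalised and the chain is stationary. Different values of $\eta$ give different laws of $b_{1:n}$.

Expanding (5),

$$
c_\eta-c_0=\sum_{\emptyset\ne S\subset\{0,\dots,N-n\}}\eta^{\#S}\,\pi^{\otimes N}\prod_{k\in S}H_k.
$$

If $0<k'-k<n$, then $H_kH_{k'}=0$. Indeed, $H_k$ requires $b_{k+n}$ to belong to the pair $w_n$, whereas $H_{k'}$ requires it to belong to a different pair. Hence only sets $S$ with disjoint time intervals remain.

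Each remaining array is a product over time, so its contribution to (1) factorises over time. For any $k\in S$, that contribution contains the factor

$$
\prod_{j=1}^n\Big(p_{(w_j,+)}(\mathbf x_{M+k+j}\mid\mathbf y_{k+j})-p_{(w_j,-)}(\mathbf x_{M+k+j}\mid\mathbf y_{k+j})\Big).
$$

The $j$-th difference vanishes when $\mathbf y_{k+j}\notin Y_{w_j}$. By hypothesis, the product is zero almost everywhere. ∎

Under (5), the probability that $n$ consecutive regimes all have sign $+$ is $\big(\sum_i\pi(i,+)\big)^n+\eta$. When $\mathbf m_0=0$ and the $f_i$ are non-constant, these are exactly the regimes with non-empty graphs. This gives the last claim of Section 3.2.

### B.4 Conclusion

*Proof of Theorem 3.2.* For part 1, take two equivalent models and let $B$ be the union of their transition sets. If $|C_B|<\tau(M,n)$, then $C_B$ is not $n$-unavoidable, so Corollary A.2 applies. If every $|C_b|<\lambda(M,n)$, it applies by Lemma B.2 with $D_j=C_{b_j}$.

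For part 2, we may assume $\varepsilon<1/4$. Since $\tau(M,n)\le3/4$ and $\lambda(M,n)\le1/2$, the sets chosen below have positive measure. Any finite union of bounded open boxes has the form $\{f>0\}$, with $0\le f\le1$ and $f$ either smooth or a ReLU network. To obtain $f$, sum one function per box and rescale. For each box, use a smooth bump or the positive part of the minimum signed distance to its faces.

Take $\mathbf m_0=0$, $\delta=1$ and one Gaussian initial density, and apply Lemma B.3 as follows.

- For total overlap, take $J=2$, $w=(1,\dots,1,2)$ and $Y_1=Y_2=Y$ from Lemma B.1.
- For per-regime overlap, take $J=n$ and $w=(1,\dots,n)$. With $D_j$ from Lemma B.2, choose a finite union of bounded open boxes $Y_j$ inside the open set $D_j^c$, with $|Y_j^c|<\lambda(M,n)+\varepsilon$.

For part 3, sufficiency is Corollary A.2. If $C$ is $n$-unavoidable, apply Lemma B.3 with $w=(1,\dots,1,2)$ and $f_1=f_2=\mathbf 1_{C^c}$. ∎

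## C Proof of Proposition 3.5

*Part 1.* Two models have at most $2K$ regimes between them. Under the first bound, their union has per-regime overlap below $\lambda(M,n)$, and Theorem 3.2 applies.

For the counterexample, let $k=\lfloor K/2\rfloor$ and take $Y$ from Lemma B.1. Cut the complement of its closure by parallel hyperplanes into open sets $O_0,\dots,O_{k-1}$, each of measure $|Y^c|/k$. Choose bounded smooth functions $f,f_l\ge0$ that are positive exactly on $Y$ and $O_l$ respectively. For $0\le i<k$, use identity covariance and the means

$$
\mathbf m_{(i,-)}=i\Big(f+\sum_lf_l\Big)\mathbf e,\qquad
\mathbf m_{(i,+)}=\Big((k+i)f+\sum_l\big((i+l)\bmod k\big)f_l\Big)\mathbf e.
$$

Up to null sets, regimes of equal sign never coincide, and $(i,+)$ coincides with $(i',-)$ exactly on $O_{(i'-i)\bmod k}$. So every pairwise overlap is at most $|Y^c|/k$.

Outside $Y$, the sum of the $+$ densities equals the sum of the $-$ densities. Take $T=M+n$, one Gaussian initial density, and the switching laws

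$$
(2k)^{-n}\Big(1+\eta\prod_{j=1}^n\operatorname{sign}(b_j)\Big),\qquad|\eta|<1.
$$

The coefficient of $\eta$ in (1) contains the product, over $j\le n$, of the difference of those two sums at $\mathbf y_j$. It vanishes because some $\mathbf y_j$ lies outside $Y$.

*Part 2.* By the union bound, the first $n$ histories all avoid $C_{B\cup\tilde B}$ with positive probability. Since $P$ has a density, Corollary A.2 applies.

For sharpness, put $I_i=(i-\tfrac13,i+\tfrac13)$ for $0\le i<n$, and

$$
Y=\{\mathbf z:z^{(1)}_{M-1}\in I_i\text{ and }z^{(1)}_M\in I_{i+1}\text{ for some }0\le i\le n-2\}.
$$

No sequence has $n$ consecutive histories in $Y$. Choose a smooth $\mathbf m_0$ that equals $((i+1)\bmod n)\,\mathbf e$ when $z_M^{(1)}\in I_i$. Apply Lemma B.3 with $Y_1=Y_2=Y$ and $w=(1,\dots,1,2)$.

For the initial density, draw $a$ uniformly from $\mathbb Z_n$. Given $a$, let $\mathbf x_{1:M}$ be Gaussian with covariance $\delta^2I$ and means $((a+t)\bmod n)\,\mathbf e$. As $\delta\to0$, with probability tending to one we have $x_t^{(1)}\in I_{(a+t)\bmod n}$ for all $t\le T$. Hence $P(\mathbf y_j\notin Y)\to1/n$ for each $j$, and $Y^c$ is the coincidence set. ∎

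## D Proof of Theorem 3.6

Part 1 is Corollary A.2 with $n=1$.

For part 2, let $B$ have $K$ elements, and let $\pi,\tilde\pi$ be the two laws of $b_1$. Apply Lemma A.1 with $n=1$ to the union of the models, and sum over $a$. For almost every $\mathbf y$,

$$
\pi\big([b]_{\mathbf y}\cap B\big)=\tilde\pi\big([b]_{\mathbf y}\cap\tilde B\big)\qquad\text{for all }b\in B.\tag{6}
$$

For each $b\in B$, the overlap assumption provides such a $\mathbf y$ with $[b]_{\mathbf y}\cap B=\{b\}$. Hence $\pi=Z\tilde\pi$ for a zero-one matrix $Z$ with $K$ rows and at most $K$ columns.

By genericity, $Z$ has exactly $K$ columns and none is zero. Both probability vectors are positive and sum to one. So each column contains exactly one $1$, and no row is zero. Thus $Z$ is a permutation matrix, and there is a bijection $\sigma:B\to\tilde B$ with $\tilde\pi(\sigma b)=\pi(b)$.

Next, distinct subsets of $B$ have distinct $\pi$-masses. Otherwise $\pi(S)=\pi(S')$ for some disjoint non-empty $S,S'$. The hyperplane defined by this equation is spanned by the indicators of $\{i,j\}$, for $i\in S$ and $j\in S'$, together with the indicators of the singletons outside $S\cup S'$. Then $K-1$ zero-one vectors span a space containing $\pi$, contradicting genericity.

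Therefore (6) gives $[b]_{\mathbf y}\cap B=\sigma^{-1}([b]_{\mathbf y}\cap\tilde B)$. In particular, $\sigma b\in[b]_{\mathbf y}$ for almost every $\mathbf y$. So $b$ and $\sigma b$ are the same transition, and $B=\tilde B$. ∎
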